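\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{A Short Proof of the Generalized Pseudoskeleton Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of Hamm's ten-part characterization of pseudoskeleton (CUR) decompositions, for arbitrary fields and arbitrary generalized inverses. The main step is to multiply two identities, which the intersection submatrix always satisfies, by one matrix on each side. No normal form, projector theorem, Sylvester inequality, or rank formula for block matrices is needed. We also deduce the fiber and Chidori characterizations for tensors, and remove the restriction to real or complex scalars from the latter.
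\end{abstract}

\maketitle

\section{Introduction}

A pseudoskeleton, or CUR, decomposition rebuilds a matrix $A$ from a column submatrix $C$, a row submatrix $R$, and their intersection $U$. The formula $A=CU^{-1}R$, for invertible $U$ of the same rank as $A$, is implicit in Penrose \cite{Penrose56} and underlies the approximation theory of Goreinov, Tyrtyshnikov, and Zamarashkin \cite{GTZ}. Hamm and Huang \cite{HH} characterized the exact decompositions of real and complex matrices using Moore--Penrose pseudoinverses. Hamm \cite[Theorem 3.1]{Hamm} extended their result to every field and every choice of generalized inverses.

The proof in \cite{Hamm} has three substantial parts, each with its own tools. The equivalence of the two rank conditions is imported from \cite{HH}, where it is proved over $\R$ and $\C$ by the singular value decomposition and Sylvester's inequality. The CUR formula comes from a rank formula of Marsaglia and Styan \cite{MS} for block matrices. The formula for a generalized inverse of $A$ uses a parametrization of all generalized inverses by the rank normal form, together with a theorem on projectors.

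Parts of the theorem have since been proved in other ways for real or complex matrices. K\k{e}dzierski \cite[Lemma 6.1]{Ked} derives the pseudoinverse formulas from a generalized Wedderburn rank reduction and a reverse order law, and Karpowicz \cite{Karp} treats exact CUR through pairs of projectors. The closest recent work is by Karpowicz and Strang \cite{KS}. Their Theorem 5 gives a short nullspace proof of the implication (ii)$\Rightarrow$(viii) of Theorem \ref{THM:Main} below. Their Theorem 6 obtains the pseudoinverse case of the CUR formula by a separate argument, using a full-rank factorization and the reverse order law.

The aim of this note is to replace all three parts by one computation. If $C$ and $R$ have the same rank as $A$, then $A=CX=YR$ for some $X$ and $Y$, and multiplication by $Y$ on the left and $X$ on the right turns
\[
U=UU^\sim U=RR^\sim UC^\sim C\qquad\text{into}\qquad A=CU^\sim R=AR^\sim UC^\sim A.
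\]
Here ${}^\sim$ marks an arbitrary generalized inverse. The identities on the left hold with no hypothesis. Those on the right contain the CUR formula, the formula for a generalized inverse of $A$, and the inequality $\rank(A)\leq\rank(U)$.

The individual ingredients are old. The passage from $A=CX$ to $R=UX$ appears in the proof of \cite[Theorem 4.1]{HH}, which is attributed there to \cite{AHKS}. The factorization $A=YUX$ of Lemma \ref{LEM:Restrict} is a form of the two-sided interpolative decomposition \cite{CGMR}. Cancelling $UU^\sim U$ inside a product is the usual way to show that the product is independent of $U^\sim$ \cite[Chapter 2]{RM}, and our verification of condition (vi) is Penrose's consistency argument \cite[Theorem 2]{Penrose55}. Our contribution is the observation that these steps, used together as above, prove the whole theorem.

Section \ref{SEC:Prelim} fixes notation and recalls the pseudoinverse case. Section \ref{SEC:Matrix} proves the main theorem and records two by-products of the proof. Section \ref{SEC:Tensor} treats tensors, including an implication that was left open over general fields in \cite{Hamm}.

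\section{Preliminaries}\label{SEC:Prelim}

Let $\F$ be any field, and put $[n]=\{1,\dots,n\}$. For $A\in\F^{m\times n}$, $I\subset[m]$, and $J\subset[n]$, the submatrix with rows $I$ and columns $J$ is $A(I,J)$, and a colon stands for a full index set. Identity matrices are written $\Id$. Selecting rows of a product selects rows of its first factor, and selecting columns selects columns of its last factor.

The rank of a matrix is at least that of any submatrix and at most that of any factor. Hence:
\begin{equation}\label{EQN:Factor}
\text{a submatrix of $A$ that is a factor in a product equal to $A$ has the rank of $A$.}
\end{equation}

\begin{definition}
A \emph{generalized inverse} of a matrix $M$ is any matrix $M^\sim$ with $MM^\sim M=M$.
\end{definition}

One always exists: take a basis $Mv_1,\dots,Mv_r$ of the column space of $M$, and let $M^\sim$ be any linear map sending each $Mv_k$ to $v_k$. Over $\R$ or $\C$, the Moore--Penrose pseudoinverse $M^\dagger$ is the unique generalized inverse $G$ such that $GMG=G$ and both $MG$ and $GM$ are Hermitian \cite{Penrose55}. For this choice the characterization reads as follows.

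\begin{theorem}[{\cite[Theorem 5.5]{HH}}]\label{THM:HH}
For a real or complex matrix $A$ with $C=A(:,J)$, $R=A(I,:)$, and $U=A(I,J)$, these five statements are equivalent: $\rank(U)=\rank(A)$; $\rank(C)=\rank(R)=\rank(A)$; $A=CU^\dagger R$; $A=CC^\dagger AR^\dagger R$; and $A^\dagger=R^\dagger UC^\dagger$.
\end{theorem}

We do not use Theorem \ref{THM:HH}; it is recovered in Section \ref{SEC:Restricted}.

\section{The Characterization for Matrices}\label{SEC:Matrix}

Throughout this section, $C=A(:,J)$, $R=A(I,:)$, and $U=A(I,J)$. Listing the rows $I$ and the columns $J$ first, we write
\[
A=\begin{bmatrix}U&B\\ D&E\end{bmatrix},\qquad C=\begin{bmatrix}U\\ D\end{bmatrix},\qquad R=\begin{bmatrix}U&B\end{bmatrix}.
\]
The matrix $E-DU^\sim B$ is called a generalized Schur complement of $U$ in $A$. The conditions below are numbered as in \cite{Hamm}.

\begin{theorem}[{\cite[Theorem 3.1]{Hamm}}]\label{THM:Main}
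For any field $\F$, any $A\in\F^{m\times n}$, and any $I\subset[m]$ and $J\subset[n]$, these conditions are equivalent:
\begin{enumerate}[(i)]
\item $\rank(U)=\rank(A)$;
\item $\rank(C)=\rank(R)=\rank(A)$;
\item $A=CU^\sim R$ for some $U^\sim$;
\item $A=CU^\sim R$ for every $U^\sim$;
\item $A=CC^\sim AR^\sim R$ for some $C^\sim$ and $R^\sim$;
\item $A=CC^\sim AR^\sim R$ for every $C^\sim$ and $R^\sim$;
\item $R^\sim UC^\sim$ is a generalized inverse of $A$ for some $C^\sim$ and $R^\sim$;
\item $R^\sim UC^\sim$ is a generalized inverse of $A$ for every $C^\sim$ and $R^\sim$;
\item $(\Id-UU^\sim)B$, $D(\Id-U^\sim U)$, and $E-DU^\sim B$ vanish for some $U^\sim$;
\item these three matrices vanish for every $U^\sim$.
\end{enumerate}
\end{theorem}

\subsection{A lemma}

The coefficients that build $A$ from $C$ and $R$ also build $R$ and $C$ from $U$.

\begin{lemma}\label{LEM:Restrict}
If $A=CX=YR$, then $R=UX$, $C=YU$, and $A=YUX$.
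\end{lemma}

\begin{proof}
Select the rows $I$ of $A=CX$ and the columns $J$ of $A=YR$. Then substitute $C=YU$ into $A=CX$.
\end{proof}

\subsection{Proof of Theorem \ref{THM:Main}}

\begin{proof}
(i)$\Rightarrow$(ii): $U$ is a submatrix of both $C$ and $R$, which are submatrices of $A$.

(ii)$\Rightarrow$(iv), (vi), (viii): Take any $U^\sim$, $C^\sim$, and $R^\sim$. The columns $J$ of $RR^\sim R=R$ and the rows $I$ of $CC^\sim C=C$ give
\begin{equation}\label{EQN:Always}
RR^\sim U=U=UC^\sim C.
\end{equation}
Therefore
\[
U=UU^\sim U=RR^\sim UC^\sim C.
\]
By (ii), the columns of $C$ span the column space of $A$ and the rows of $R$ span its row space, so $A=CX=YR$ for some $X$ and $Y$. Multiply the last display by $Y$ on the left and $X$ on the right. By Lemma \ref{LEM:Restrict}, it becomes
\[
A=CU^\sim R=AR^\sim UC^\sim A,
\]
which proves (iv) and (viii). Also $CC^\sim A=CC^\sim CX=A$ and $AR^\sim R=YRR^\sim R=A$, which proves (vi).

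(iv)$\Rightarrow$(iii), (vi)$\Rightarrow$(v), (viii)$\Rightarrow$(vii): Generalized inverses exist.

(iii)$\Rightarrow$(ii), (v)$\Rightarrow$(ii), (vii)$\Rightarrow$(i): Apply \eqref{EQN:Factor} to $A=CU^\sim R$, to $A=CC^\sim AR^\sim R$, and to $A=AR^\sim UC^\sim A$, respectively. Thus (i)--(viii) are equivalent.

(iii)$\Leftrightarrow$(ix), (iv)$\Leftrightarrow$(x): As in \cite{Hamm}, block multiplication gives, for each $U^\sim$,
\[
A-CU^\sim R=\begin{bmatrix}0&(\Id-UU^\sim)B\\ D(\Id-U^\sim U)&E-DU^\sim B\end{bmatrix}.\qedhere
\]
\end{proof}

In \cite{Hamm}, the three matrices in (x) may be formed with different generalized inverses, provided that the one in the Schur complement agrees with one of the other two. That version is covered, even without the proviso, because (x) says that each matrix separately vanishes for every choice. Independent choices do not change (ix) either. Indeed, if $B=UG_1B$, $D=DG_2U$, and $E=DU^\sim B$, then $UU^\sim B=UU^\sim UG_1B=B$ and $DU^\sim U=DG_2UU^\sim U=D$, so $U^\sim$ serves in all three places.

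\subsection{Special generalized inverses}\label{SEC:Restricted}

The same $X$ and $Y$ show which of the other Penrose equations $R^\sim UC^\sim$ satisfies; compare \cite[Theorem 3.6]{Hamm} and \cite[Theorem 5]{KS}.

\begin{corollary}\label{COR:Penrose}
If the conditions of Theorem \ref{THM:Main} hold, then every $G=R^\sim UC^\sim$ satisfies $AG=CC^\sim$, $GA=R^\sim R$, and $GAG=G$.
\end{corollary}

\begin{proof}
By \eqref{EQN:Always} and Lemma \ref{LEM:Restrict}, $AG=YRR^\sim UC^\sim=YUC^\sim=CC^\sim$ and $GA=R^\sim UC^\sim CX=R^\sim UX=R^\sim R$. Hence $GAG=R^\sim(RR^\sim U)C^\sim=G$.
\end{proof}

In particular, over $\R$ or $\C$, the choices $C^\dagger$ and $R^\dagger$ make $AG$ and $GA$ Hermitian, so $G=A^\dagger$. Conversely, $A^\dagger=R^\dagger UC^\dagger$ implies (vii). This recovers Theorem \ref{THM:HH}.

\subsection{Scalars without a notion of rank}

Once $X$ and $Y$ are found, the main computation uses no subtraction, division, or commutativity of multiplication. The part of the theorem that concerns only products therefore holds much more generally.

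\begin{proposition}\label{PROP:Semiring}
Let $A$ be a matrix over a ring or semiring, and suppose that $C$, $R$, and $U$ have generalized inverses. Then each of conditions (iii)--(viii) holds if and only if $A=CX=YR$ for some $X$ and $Y$.
\end{proposition}

\begin{proof}
Given $X$ and $Y$, the proof above yields (iii)--(viii). Conversely, (iii) and (v) exhibit such $X$ and $Y$. If (vii) holds, then $A=YUX$ with $Y=AR^\sim$ and $X=C^\sim A$. Selecting the rows $I$ or the columns $J$ and using \eqref{EQN:Always} gives $R=RR^\sim UX=UX$ and $C=YUC^\sim C=YU$. Hence $A=CX=YR$.
\end{proof}

\section{The Characterizations for Tensors}\label{SEC:Tensor}

Fiber and Chidori decompositions were characterized with pseudoinverses in \cite{CHHN} and with generalized inverses in \cite{Hamm}. They follow quickly from Theorem \ref{THM:Main} and a tensor form of Lemma \ref{LEM:Restrict}.

\subsection{Tensor notation}

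Let $\T\in\F^{d_1\times\cdots\times d_n}$. Its $i$-th unfolding $\T_{(i)}$ is the $d_i\times\prod_{j\neq i}d_j$ matrix whose columns are the mode-$i$ fibers of $\T$. Its multilinear rank is $(r_1,\dots,r_n)$, where $r_i=\rank(\T_{(i)})$. The mode product is defined by $(\T\times_iM)_{(i)}=M\T_{(i)}$. Products in different modes commute, and for any tensor $\mathcal{S}$,
\begin{equation}\label{EQN:Unfold}
(\mathcal{S}\times_{j=1}^nM_j)_{(i)}=M_i\,\mathcal{S}_{(i)}K_i,
\end{equation}
where $K_i$ is the transpose of the Kronecker product of the $M_j$ with $j\neq i$, suitably ordered \cite{KB}. Both facts are rearrangements of finite sums and hold over any field.

Fix $I_i\subset[d_i]$ and a set $J_i$ of column indices of $\T_{(i)}$ for each $i$, and put
\[
\mathcal{R}=\T(I_1,\dots,I_n),\quad C_i=\T_{(i)}(:,J_i),\quad R_i=\T_{(i)}(I_i,:),\quad U_i=\T_{(i)}(I_i,J_i).
\]
Note that $\mathcal{R}_{(i)}$ is a submatrix of $R_i$. In a \emph{fiber} decomposition the $J_i$ are arbitrary. In a \emph{Chidori} decomposition, $J_i$ indexes the fibers whose other coordinates lie in $\prod_{j\neq i}I_j$, so that $U_i=\mathcal{R}_{(i)}$.

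\subsection{Fiber and Chidori decompositions}

The first theorem below is \cite[Theorem 4.1]{Hamm}. The second extends \cite[Theorem 4.2]{Hamm}, where (v)$\Rightarrow$(i) is proved only for $\F=\R$ or $\C$.

\begin{theorem}\label{THM:Fiber}
Over any field, these conditions are equivalent:
\begin{enumerate}[(i)]
\item $\rank(U_i)=r_i$ for all $i$;
\item $\T=\mathcal{R}\times_{i=1}^nC_iU_i^\sim$ for some choice of the $U_i^\sim$;
\item $\T=\mathcal{R}\times_{i=1}^nC_iU_i^\sim$ for every choice of the $U_i^\sim$;
\item $\rank(C_i)=\rank(\mathcal{R}_{(i)})=r_i$ for all $i$.
\end{enumerate}
They imply that $\T=\T\times_{i=1}^nC_iC_i^\sim$ for every choice of the $C_i^\sim$.
\end{theorem}

\begin{theorem}\label{THM:Chidori}
In the Chidori case, where (i) says that $\mathcal{R}$ has the multilinear rank of $\T$, the conditions of Theorem \ref{THM:Fiber} are equivalent over any field to
\begin{enumerate}[(i)]
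\setcounter{enumi}{4}
\item $\rank(R_i)=r_i$ for all $i$.
\end{enumerate}
\end{theorem}

\begin{lemma}\label{LEM:Tensor}
If $\T_{(i)}=Y_iR_i$ for all $i$, then $\T=\mathcal{R}\times_{i=1}^nY_i$.
\end{lemma}

\begin{proof}
Let $P_i$ be the matrix selecting the rows $I_i$. The hypothesis says that $\T=\T\times_iY_iP_i$ for each $i$. Hence $\T=\T\times_{i=1}^nY_iP_i=(\T\times_{i=1}^nP_i)\times_{i=1}^nY_i$, and the tensor in parentheses is $\mathcal{R}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM:Fiber}]
(i)$\Rightarrow$(iii): Theorem \ref{THM:Main} gives $\T_{(i)}=C_iU_i^\sim R_i$, so Lemma \ref{LEM:Tensor} applies. The same equation shows that $C_iC_i^\sim\T_{(i)}=\T_{(i)}$ for each $i$, which gives the final assertion.

(iii)$\Rightarrow$(ii): Generalized inverses exist.

(ii)$\Rightarrow$(iv): By \eqref{EQN:Unfold}, $\T_{(i)}=C_iU_i^\sim\mathcal{R}_{(i)}K_i$. Apply \eqref{EQN:Factor}.

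(iv)$\Rightarrow$(i): Since $R_i$ contains $\mathcal{R}_{(i)}$, both $C_i$ and $R_i$ have rank $r_i$. Apply Theorem \ref{THM:Main} to $\T_{(i)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM:Chidori}]
Condition (i) implies (v) because $U_i$ is a submatrix of $R_i$. If (v) holds, then $\T_{(i)}=Y_iR_i$ for some matrices $Y_i$. Lemma \ref{LEM:Tensor} and \eqref{EQN:Unfold} give $\T_{(i)}=Y_i\mathcal{R}_{(i)}K_i=Y_iU_iK_i$, so (i) follows from \eqref{EQN:Factor}.
\end{proof}

Hamm also asks whether the rank normal form has a Tucker-like analogue over every field. It does. Let $I_i$ index a basis among the rows of $\T_{(i)}$. Lemma \ref{LEM:Tensor} gives $\T=\mathcal{R}\times_{i=1}^nY_i$ with a core of size $r_1\times\cdots\times r_n$, and $Y_i\in\F^{d_i\times r_i}$ has full column rank because $\T_{(i)}=Y_iR_i$. One may then complete each $Y_i$ to an invertible matrix and pad the core with zeros. The existence of such a representation is familiar from the theory of minimal subspaces \cite{Hack}, and we do not claim it as new.

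\end{document}
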